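\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ud}{{\rm d}}
\newcommand{\tc}{t_{\rm cycle}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Maximal power output of\\ stochastic thermodynamic engines with inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carnot's limit on efficiency involves two temperatures and no property of the working substance. We seek a limit of the same kind on power, when the mean square of the force in the engine, divided by the damping coefficient, never exceeds a given $M$. The available bounds under this constraint neglect inertia and grow linearly in the ratio $T_h/T_c$ of the hot and cold temperatures. We consider periodic Langevin engines with inertia, with any number of particles, any masses, any potential, and any temperature protocol with values in $[T_c,T_h]$. We show that the supremum of the power over this class lies between two universal multiples of $M(\sqrt{T_h}-\sqrt{T_c})^2/\sqrt{T_hT_c}$, and that it is asymptotic to $\frac{M}{16}(1-T_c/T_h)^2$ near equilibrium. For large $T_h/T_c$, the order $M\sqrt{T_h/T_c}$ is reached by a two-stroke cycle of two particles of unequal mass, the lighter of which serves as a memory. Overdamped two-stroke cycles deliver power at most logarithmic in $T_h/T_c$. Thus, inertia changes the order of magnitude of the power that such cycles can draw with a given force.
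\end{abstract}

\noindent{\bf Keywords:} Stochastic thermodynamics, Underdamped Langevin dynamics, Relative entropy, Stochastic control

\section{Introduction}

Carnot's theorem limits the efficiency of every heat engine by $\eta_C=1-T_c/T_h$, whatever the engine is made of. A comparable statement about power needs a further ingredient that sets a time scale. For Curzon and Ahlborn \cite{CA} this was a heat conductance, and the resulting power is proportional to $(\sqrt{T_h}-\sqrt{T_c})^2$. Stochastic thermodynamics \cite{Sekimoto} replaces phenomenological laws of heat transfer with Langevin dynamics in a time-varying potential $U$. The search for maximal power then becomes a problem in stochastic control \cite{SS}.

Fu, Taghvaei, Chen and Georgiou \cite{FTCG} observed that unrestricted potentials give unbounded power. They proposed the constraint
\begin{equation}\label{eq:M}
\frac1\gamma\,\E\,|\nabla_xU(t,X_t)|^2\le M\qquad\text{for all }t,
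\end{equation}
where $X_t$ is the position and $\gamma$ the damping coefficient. For overdamped particles that spend half of each period at either temperature, they bounded the power by $\frac M8(r-1)$, where
\[
r:=T_h/T_c,
\]
and they left underdamped dynamics as an open direction. The linear bound was extended to arbitrary temperature profiles in \cite{FMTCG}, where its tightness is left open. Dechant and Sasa \cite{DS} bounded currents by entropy production and obtained, for an overdamped two-temperature ratchet, a bound in terms of the mean-square force that is also linear in $r$. Constraints on the stiffness of a trap are treated in \cite{Ye}. With inertia, optimal protocols have been found for harmonic traps at low friction \cite{DKL,MFTCG}, without a constraint on the force.

The present work determines the maximal power under \eqref{eq:M}, up to universal constants, for Langevin dynamics with inertia. Let $P_{\max}$ be the supremum of the power over all dimensions, masses, periods, potentials and temperature protocols in $[T_c,T_h]$, in periodic operation with finite entropy and second moments. We prove that
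\[
c\,M\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{\sqrt{T_hT_c}}\ \le\ P_{\max}\ \le\ C\,M\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{\sqrt{T_hT_c}}
\]
with numerical constants $c,C>0$, and that $P_{\max}\sim M\eta_C^2/16$ as $r\to1$. This is the expression of Curzon and Ahlborn, with $M/\sqrt{T_hT_c}$ in place of the conductance. In particular, power grows like $\sqrt r$. A linear lower bound is stated in \cite{FTCG}, but its construction enforces \eqref{eq:M} on only one stroke (Remark \ref{rem:hot}).

The mechanism behind our lower bound is absent from overdamped models. When the bath is cooled, a light particle cools at once while a heavy one stays hot for a while. The light particle can then record one bit about the heavy one, with forces set by $T_c$. This bit is used, as in Szilard's engine \cite{Szilard}, to draw work at velocities set by $T_h$. The construction uses unequal masses, with a ratio that depends on $r$. By contrast, overdamped two-stroke cycles deliver at most $3M\log(1+r)$.

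For the upper bound, note that a force can extract work only if positions carry information about velocities, and that \eqref{eq:M} limits the rate at which information is created. At a single instant, the mean velocity at a given position is controlled by a conditional entropy, see e.g.\ \cite{Lu}. The difficulty is to show that the same information cannot be used repeatedly, at many times or by many particles. We start from F\"ollmer's entropy approach to time reversal \cite{Follmer} and from the idea of a forward--backward decomposition, due to Lyons and Zheng \cite{LZ}. The new ingredients are a third component of the velocity, which sampled positions do not reveal, and a sampling scheme that treats all masses at once.

Section \ref{sec:model} specifies the model. Section \ref{sec:entropy} bounds the mean velocity in terms of the force. Section \ref{sec:engines} constructs two engines. Section \ref{sec:limits} contains the main theorem, a version for forces that are constrained only on average, and the comparison with overdamped cycles. Longer verifications are placed in the Appendix.

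\section{Stochastic thermodynamic model}\label{sec:model}

\subsection{Langevin dynamics}

The working substance has $d$ coordinates, with masses $m_i>0$, in contact with a common bath:
\begin{equation}\label{eq:langevin}
\ud X^i_t=V^i_t\,\ud t,\qquad
m_i\,\ud V^i_t=(F^i_t-\gamma V^i_t)\,\ud t+\sqrt{2\gamma k_BT(t)}\,\ud B^i_t .
\end{equation}
Here $B$ is a standard Brownian motion in $\mR^d$, and $F_t=-\nabla_xU(t,X_t)$ is the total force, interactions included.

An {\em engine} consists of the following data.
\begin{itemize}
\item A measurable temperature protocol $T:\mR\to[T_c,T_h]$ with period $\tc$, where $0<T_c<T_h$.
\item A potential $U$ with the same period, which is $C^1$ in $(t,x)$ apart from finitely many jumps in time per period.
\item A solution of \eqref{eq:langevin} for which the law of $(X_t,V_t)$ has period $\tc$. At $t=0$ this law has finite second moments and finite entropy, and $U$ and $\partial_tU$ are integrable along the solution.
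\end{itemize}
The cycle is {\em Carnot-like} if each period consists of one stroke at $T_h$ and one at $T_c$.

\subsection{Work and power}

The work delivered in a period is $-\E\int\partial_tU(t,X_t)\,\ud t$, with jumps of $U$ included, and the power $P$ is this work divided by $\tc$. By the chain rule and periodicity,
\begin{equation}\label{eq:power}
P=-\overline{\E\langle F_t,V_t\rangle}=-\overline{\E\langle F_t,u_t\rangle},\qquad u_t:=\E[V_t\mid X_t],
\end{equation}
where the bar denotes the average over a period. We call $u$ the {\em mean velocity}. We define $P_{\max}$ as the supremum of $P$ over all engines that satisfy \eqref{eq:M}.

\subsection{Units and notation}

We use units with $\gamma=k_B=1$. For a random vector we write $\|\cdot\|=(\E|\cdot|^2)^{1/2}$, so that \eqref{eq:M} reads $\|F_t\|^2\le M$. Every engine below has $\sup_t\|F_t\|<\infty$, and hence $\sup_t\|V_t\|<\infty$. Relative entropy is denoted by $D(\cdot\,\|\,\cdot)$ and Gaussian laws by $\cN$. The letters $c,C$ denote positive universal constants, which may change from line to line.

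Multiplying lengths by $a$, and times and masses by $b$, multiplies $T$ by $a^2/b$ and both $P$ and $\|F\|^2$ by $a^2/b^2$. Therefore $P_{\max}/M$ depends only on $r$, and equals the supremum of $P/\sup_t\|F_t\|^2$. We set
\[
\Delta(r):=\frac{(\sqrt r-1)^2}{\sqrt r}=\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{\sqrt{T_hT_c}}.
\]
Finally, the variables $Y^i:=X^i+m_iV^i$ satisfy $\ud Y=F\,\ud t+\sqrt{2T}\,\ud B$.

\section{Force, relative entropy, and the mean velocity}\label{sec:entropy}

\subsection{The free ensemble}

Define
\[
\theta_i(t):=\frac2{m_i}\int_{-\infty}^te^{2(s-t)/m_i}\,T(s)\,\ud s\ \in[T_c,T_h].
\]
The {\em free velocity process} solves \eqref{eq:langevin} with $F=0$ and independent $V^i_0\sim\cN(0,\theta_i(0)/m_i)$. Its coordinates are independent Gaussian Markov processes. For $s\le t$ and deterministic $a$,
\begin{equation}\label{eq:cov}
\Cov(V^i_s,V^i_t)=\frac{\theta_i(s)}{m_i}e^{(s-t)/m_i},\qquad
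\Cov\Big(\int a\,\ud Y^i,V^i_t\Big)=\frac1{m_i}\int_0^te^{(s-t)/m_i}a(s)\,2T(s)\,\ud s .
\end{equation}

Let $t_f$ be a multiple of $\tc$, and let $\mP$ be the law of the path of the engine on $[0,t_f]$. We compare $\mP$ with two laws $\mQ^+$ and $\mQ^-$. Under both, $V$ is the free velocity process and $\dot X=V$. Under $\mQ^+$, the initial position $X_0$ is standard Gaussian and independent of $V$. Under $\mQ^-$, the same holds for the final position $X_{t_f}$.

\begin{lemma}\label{lem:entropy}
There is $C_0<\infty$, depending on the engine but not on $t_f$, such that
\[
D(\mP\,\|\,\mQ^\pm)\le\cH:=C_0+\int_0^{t_f}\frac{\|F_t\|^2}{4T(t)}\,\ud t .
\]
\end{lemma}

\begin{proof}
For adapted $h$, the law of $B+\int h\,\ud t$ has relative entropy at most $\frac12\E\int|h|^2\ud t$ with respect to Wiener measure \cite{Follmer,Lehec}. Apply this with $h=F/\sqrt{2T}$, conditionally on $(X_0,V_0)$. This gives the bound for $\mQ^+$, with $C_0$ the relative entropy of the initial laws. Next,
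\[
\log\frac{\ud\mQ^-}{\ud\mQ^+}=\tfrac12\big(|X_0|^2-|X_{t_f}|^2\big)
\]
has mean zero under $\mP$, by periodicity. Hence the two relative entropies are equal.
\end{proof}

We will use this bound through the following form of a standard inequality.

\begin{lemma}\label{lem:tri}
Let $(\Xi_j,\zeta_j)_{j\le n}$ be random variables. Suppose that under $\mQ$ each $\zeta_j$ is centered Gaussian with variance at most $s_j^2$, and is independent of $(\zeta_1,\dots,\zeta_{j-1},\Xi_1,\dots,\Xi_j)$. Then, for bounded measurable $g_j$,
\begin{equation}\label{eq:dv}
\sum_j\E_\mP\Big[g_j(\Xi_j)\zeta_j-\tfrac12s_j^2g_j(\Xi_j)^2\Big]\le D(\mP\,\|\,\mQ).
\end{equation}
Consequently, $\sum_js_j^{-2}\,\|\E_\mP[\zeta_j\mid\Xi_j]\|^2\le2D(\mP\,\|\,\mQ)$, with norms taken under $\mP$.
\end{lemma}

\begin{proof}
Let $S$ be the sum of the expressions in brackets. Integrating out $\zeta_n,\zeta_{n-1},\dots$ in turn gives $\E_\mQ e^S\le1$. The Donsker--Varadhan inequality $\E_\mP S\le D(\mP\|\mQ)+\log\E_\mQ e^S$ gives \eqref{eq:dv}. For the last claim, take for $g_j$ truncations of $s_j^{-2}\E_\mP[\zeta_j\mid\Xi_j]$.
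\end{proof}

\subsection{Splitting the velocity}

Put $\tau:=T/T_h\in[1/r,1]$. For $k\in\mZ$, define the window $J_k(t)=[t_-,t_+]$ by
\[
\int_{t_-}^t\tau\,\ud s=\int_t^{t_+}\tau\,\ud s=4\cdot2^k .
\]
Each half of a window contains a prescribed amount of thermal noise, so windows are long where the bath is cold. This choice keeps the constant in the next lemma independent of $r$.

\begin{lemma}\label{lem:split}
Suppose that $m_i\le2^k$ and $J_k(t)=[t_-,t_+]\subset[0,t_f]$. Then
\[
V^i_t=\zeta^++\zeta^-+\zeta^0,
\]
where the three terms are linear functionals of the path of $V^i$ on $J_k(t)$. For the free velocity process, each has variance at most $28\,\theta_i(t)/m_i$, and:
\begin{itemize}
\item[i)] $\zeta^+$ is independent of $(V^i_s)_{s\le t}$;
\item[ii)] $\zeta^-$ is independent of $(V^i_s)_{s\ge t}$;
\item[iii)] $\zeta^0$ is independent of the collection formed by $(V^i_s)_{s\notin(t_-,t_+)}$, $X^i_t-X^i_{t_-}$ and $X^i_{t_+}-X^i_t$.
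\end{itemize}
\end{lemma}

\begin{proof}
Drop the index $i$. Write $\theta=\theta(t)$, $\varphi(s)=e^{(s-t)/m}$ and $\ud\nu=2T\,\ud s$. Let $J^-=[t_-,t]$ and $J^+=[t,t_+]$, and let $|\cdot|_\pm$ be the norm of $L^2(J^\pm,\nu)$. We claim that
\begin{equation}\label{eq:eval}
m\theta\,h(t)^2\le14\,|h|_\pm^2\qquad\text{for all }h\in\operatorname{span}\{1,\varphi\}.
\end{equation}

Write $h=\alpha+\beta(\varphi-1)$ when working on $J^+$, and $h=\alpha+\beta\varphi$ when working on $J^-$. On the set where $|h|<|\alpha|/2$, the second term varies by a factor of at most $3$. In both cases this set is therefore an interval of length at most $m\log3$. Since $\nu(J^\pm)\ge8mT_h$, it carries at most a third of $\nu(J^\pm)$. Hence
\[
|h|_\pm^2\ge\alpha^2\nu(J^\pm)/6 .
\]
On $J^+$ we have $\alpha=h(t)$, and \eqref{eq:eval} follows from $\theta\le T_h$. On $J^-$ we have $h(t)\varphi=h-\alpha(1-\varphi)$, so that $|h(t)|\,|\varphi|_-\le(1+\sqrt6)|h|_-$. Moreover,
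\[
m\theta=\int_{-\infty}^t\varphi^2\,\ud\nu\le|\varphi|_-^2+mT_h\,\varphi(t_-)^2\le\tfrac98|\varphi|_-^2 .
\]
As $\frac98(1+\sqrt6)^2<14$, the claim follows.

By \eqref{eq:eval} and the Riesz representation, there are $a_\pm\in\operatorname{span}\{1,\varphi\}$ with
\[
\int_{J^\pm}a_\pm\,\ud\nu=\int_{J^\pm}a_\pm\varphi\,\ud\nu=\theta,\qquad|a_\pm|_\pm^2\le14\,\theta/m .
\]
Let $A_\pm=\int_{J^\pm}a_\pm\,\ud Y$, defined pathwise by integration by parts, and set
\[
\zeta^+=A_+,\qquad\zeta^-=V_t-A_-,\qquad\zeta^0=A_--A_+ .
\]

Statement i) is immediate. By \eqref{eq:cov}, $\Cov(A_-,V_t)=\theta/m=\operatorname{Var}V_t$. Thus $\zeta^-$ is uncorrelated with $V_t$, and ii) follows from the Markov property. It also follows that $\operatorname{Var}\zeta^-\le\operatorname{Var}A_-$, which gives the variance bounds.

Again by \eqref{eq:cov}, $\zeta^0$ is uncorrelated with $V_s$ for $s\le t_-$ and for $s\ge t_+$. Its covariances with $mV_t$, $Y_t-Y_{t_-}$ and $Y_{t_+}-Y_t$ are $\theta$, $\theta$ and $-\theta$. Since $X=Y-mV$, it is uncorrelated with both increments of $X$. All these variables are jointly Gaussian, so iii) holds.
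\end{proof}

\subsection{Sampling in time}

Group the coordinates into classes $I_k=\{i:2^{k-1}<m_i\le2^k\}$, and let $\cK$ be the finite set of $k$ with $I_k\ne\emptyset$. Call a finite set $\mathcal A\subset\cK\times\mR$ {\em separated} if every $(k,t)\in\mathcal A$ has $J_{k+1}(t)\subset[0,t_f]$ and
\begin{equation}\label{eq:sep}
s\notin J_{k+1}(t)\quad\text{for every other }(l,s)\in\mathcal A\text{ with }l\ge k .
\end{equation}

\begin{lemma}\label{lem:sample}
For every separated set $\mathcal A$,
\[
\sum_{(k,t)\in\mathcal A}\ \sum_{i\in I_k}\frac{m_i}{\theta_i(t)}\|u^i_t\|^2\le C\,\cH .
\]
\end{lemma}

\begin{proof}
For $(k,t)\in\mathcal A$ and $i\in I_k$, split $V^i_t=\zeta^+_{i,t}+\zeta^-_{i,t}+\zeta^0_{i,t}$ by Lemma \ref{lem:split}. By \eqref{eq:sep}, the windows $J_k(t)$ of any one class are disjoint. We apply Lemma \ref{lem:tri} to each of the three families, with $\Xi=X_t$ the whole position vector, and with a different order each time. Under $\mQ^\pm$, the independence in Lemma \ref{lem:split} persists when we adjoin the paths $V^j$, $j\ne i$, together with $X_0$ for $\mQ^+$ or $X_{t_f}$ for $\mQ^-$.

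Order the $\zeta^+_{i,t}$ by increasing time, and use $\mQ^+$. The preceding variables and $X_t$ are functions of $X_0$, $(V^j)_{j\ne i}$ and $(V^i_s)_{s\le t}$. So i) gives the hypothesis of Lemma \ref{lem:tri}.

Order the $\zeta^-_{i,t}$ by decreasing time, and use $\mQ^-$. The preceding variables and $X_t$ are functions of $X_{t_f}$, $(V^j)_{j\ne i}$ and $(V^i_s)_{s\ge t}$. So ii) applies.

Order the $\zeta^0_{i,t}$ by decreasing class, and use $\mQ^+$. By \eqref{eq:sep}, each preceding sample time either equals $t$ or lies outside $J_k(t)$. The positions at these times, and all other variables $\zeta^0$, are functions of $X_0$, $(V^j)_{j\ne i}$ and the collection in iii). So iii) applies.

For each family we obtain $\sum\frac{m_i}{\theta_i(t)}\|\E[\zeta_{i,t}\mid X_t]\|^2\le56\,\cH$. Since $u^i_t$ is the sum of the three conditional expectations, the lemma follows.
\end{proof}

To pass from samples to time averages we choose $\mathcal A$ at random. The appropriate sampling rate for class $k$ is
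\[
\lambda_k(t):=2\cdot4^{-k}\int_0^\infty e^{-2y/2^k}\tau(t-y)\,\ud y ,
\]
because the definition of $\theta_i$ gives
\begin{equation}\label{eq:rate}
\theta_i(t)/m_i\le4T_h\lambda_k(t)\qquad\text{for }i\in I_k .
\end{equation}
The rate must be lowered where samples of different classes would crowd each other. Put $\Lambda_k:=\sum_{l\in\cK,\,l\ge k}\lambda_l$. A measurable $\tc$-periodic weight $\omega:\mR\to(0,1]$ is {\em admissible} if
\begin{equation}\label{eq:adm}
\int_{J_{k+1}(t)}\omega\,\Lambda_k\,\ud s\le1\qquad\text{for all }k\in\cK,\ t\in\mR .
\end{equation}

\begin{lemma}\label{lem:weight}
i) The constant weight $1/(17|\cK|)$ is admissible. ii) For any masses and any temperature protocol, there is an admissible weight with $\overline{1/\omega}\le C$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:weight}.
\end{proof}

\begin{proposition}\label{prop:u}
For every engine and every admissible weight,
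\[
\overline{\omega\,\|u\|^2}\le C\,r\,\overline{\|F\|^2}.
\]
\end{proposition}

\begin{proof}
Take a Poisson process on $\cK\times[0,t_f]$ with intensity $\omega(t)\lambda_k(t)$. Keep the point $(k,t)$ if $J_{k+1}(t)\subset[0,t_f]$ and no other point $(l,s)$ with $l\ge k$ has $s\in J_{k+1}(t)$. The points kept form a separated set.

All windows have length at most $b=16r\,2^{\max\cK}$. By \eqref{eq:adm}, a point at $t\in[b,t_f-b]$ is kept with probability at least $e^{-1}$. Average Lemma \ref{lem:sample} over the Poisson process, using Mecke's formula \cite[Theorem 4.1]{LP} and \eqref{eq:rate}. This gives
\[
\frac1{4eT_h}\int_b^{t_f-b}\omega(t)\|u_t\|^2\,\ud t\le C\cH\le C\Big(C_0+\frac{t_f}{4T_c}\overline{\|F\|^2}\Big).
\]
Divide by $t_f$ and let $t_f\to\infty$.
\end{proof}

\section{Cyclic operation of two engines}\label{sec:engines}

\subsection{A harmonic trap}

At moderate temperature ratios a rapidly cycled harmonic trap suffices. We follow the idea in \cite[Section V-F]{FTCG}, keeping track of the force on both strokes.

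\begin{proposition}\label{prop:harmonic}
For every $r>1$, Carnot-like cycles of one particle in a harmonic trap bring $P/\sup_t\|F_t\|^2$ arbitrarily close to $\frac14(1-r^{-1/2})^2$. Other such cycles bring $P/\overline{\|F\|^2}$ arbitrarily close to $\frac14\Delta(r)$.
\end{proposition}

\begin{proof}
Let $U=\frac12k(t)x^2$. Take $k=1$ on the hot stroke, which fills a fraction $\alpha$ of the period, and $k=y\in(0,1)$ on the cold stroke. The moments $\Sigma=\E X^2$, $\Omega=\E XV$ and $\Theta=m\E V^2$ satisfy
\[
\dot\Sigma=2\Omega,\qquad m\dot\Omega=\Theta-\Omega-k\Sigma,\qquad m\dot\Theta=2(T-\Theta)-2mk\Omega .
\]
For small $m$ this singularly perturbed linear system is stable, so there is a periodic Gaussian state. As $m\to0$, $\Sigma$ converges uniformly to the periodic solution of $\dot\Sigma=2(T-k\Sigma)$. That solution tends to $\overline T/\overline k$ as $\tc\to0$. In this iterated limit,
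\[
P=\tfrac12\overline{k\dot\Sigma}\to\frac{\alpha(1-\alpha)(1-y)(yT_h-T_c)}{\overline k},\qquad
\|F_t\|^2\to\frac{k^2\,\overline T}{\overline k}.
\]
The first claim follows with $\alpha=1/(1+\sqrt r)$ and $y=(1+1/r)/2$. The second follows with $\alpha=1/(1+r)$ and $y=r^{-1/2}$.
\end{proof}

\subsection{A heavy particle and a light particle}\label{sec:demon}

The first ratio in Proposition \ref{prop:harmonic} never exceeds $1/4$. We now make it of order $\sqrt r$. Set $T_c=1$ and $T_h=r$. The heavy particle has mass $1$, position $X$ and velocity $V$. The light particle has a small mass $m$ and position $Z$. The natural variable for the heavy particle is $\xi=X/\sqrt r$.

The memory consists of cells on the $z$-axis, separated by the gaps $G=\pi\mZ+[-\frac\pi4,\frac\pi4]$. Fix two smooth functions.
\begin{itemize}
\item $q=p^4$ has mean one. Here $p\ge0$ is smooth, even, $\pi$-periodic, nondecreasing on $[0,\frac\pi2]$, and vanishes exactly on $G$.
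\item $\sigma$ is odd, with $|\sigma|\le1$, $\sigma(z+\pi)=-\sigma(z)$, and $\sigma=1$ on $[\frac\pi4,\frac{3\pi}4]$. It reads the bit stored in $Z$.
\end{itemize}
Given $\delta\in(0,1)$, let $\delta_t$ equal $1$ on $[0,1]$, equal $\delta$ on $[2,3]$, and be affine in between. Define
\begin{equation}\label{eq:barrier}
n(t,z)=(1-\delta_t^4)\,q(z)+\delta_t^4,\qquad
j=-\int_0^z\partial_tn\,\ud z',\qquad
\Psi=-\log n-\int_{\pi/2}^z\frac jn\,\ud z' .
\end{equation}
The function $j$ is odd and $\pi$-periodic in $z$, so $\Psi$ is even and $\pi$-periodic. By construction, $\partial_tn=\partial_z(n\,\partial_z\Psi+\partial_zn)$. Thus $\Psi$ drives an overdamped particle at unit temperature, taken modulo $2\pi$, through the densities $n$. Densities on the circle are relative to the uniform distribution.

The hot stroke occupies $[-L,0)$ and the cold stroke occupies $[0,3)$. With small parameters $\epsilon,\kappa>0$, the cycle has four phases.

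\medskip\noindent{\bf 1) Heating, $t\in[-L,0)$:} $U=\frac\epsilon2(x^2+z^2)$. The heavy particle acquires a velocity of order $\sqrt r$ and the memory is erased. The weak trap serves only to confine the particles.

\medskip\noindent{\bf 2) Measuring, $t\in[0,1)$:} $U=-\kappa\cos(x/\sqrt r)\sin z$. The cell occupied by $Z$ becomes correlated with $\cos\xi$.

\medskip\noindent{\bf 3) Locking, $t\in[1,2)$:} $U=\Psi(t,z)$. The gaps are emptied. The force is large only where particles are rare, and its mean square stays bounded as $\delta\to0$.

\medskip\noindent{\bf 4) Extracting, $t\in[2,3)$:} $U=\Psi(t,z)-\kappa\sqrt r\,\sigma(z)\cos(x/\sqrt r)$. A potential of depth of order $\sqrt r$ is switched on, with its wells where the heavy particle is more likely to be. It is switched off after that particle has moved uphill.

\medskip
We first examine the cold stroke with the light particle overdamped, that is, with $\ud Z=-\partial_zU\,\ud t+\sqrt2\,\ud B$. Let $\mu$ be the law under which $\xi_0$ and $Z_0$ are uniform modulo $2\pi$, $V_0/\sqrt r\sim\cN(0,1)$, and the three are independent.

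\begin{lemma}\label{lem:cold}
There are universal $\kappa,\eta\in(0,\frac12]$ and $r_0$ such that, for each $r\ge r_0$, some $\delta$ has the following property. Suppose that the light particle is overdamped, that $Z_0\bmod2\pi$ has density at most $2$, and that the law of $(\xi_0\bmod2\pi,\,V_0/\sqrt r,\,Z_0\bmod2\pi)$ is within $\eta$ of $\mu$ in total variation. Then $\|F_t\|^2\le C$ on $[0,3)$. The work delivered, including switching $U$ on at $t=0$ and off at $t=3$, is at least $c\sqrt r$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:cold}.
\end{proof}

\begin{proposition}\label{prop:demon}
There is a universal $L$ such that, for all sufficiently large $r$ and suitable $\delta,m,\epsilon>0$, the four phases define an engine on $\mR^2$ with
\[
\sup_t\|F_t\|^2\le C\qquad\text{and}\qquad P\ge c\sqrt r .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:close}.
\end{proof}

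\section{Fundamental limits to power}\label{sec:limits}

\subsection{An explicit bound}

Proposition \ref{prop:u} does not reflect that power vanishes as $r\to1$. The next bound covers that regime.

\begin{proposition}\label{prop:explicit}
Every engine satisfies
\[
P\le\frac{(r-1)^2}{8(r+1)}\,\overline{\|F\|^2}.
\]
\end{proposition}

\begin{proof}
Let $\ud\tilde Y^i=\ud Y^i-(2T/\theta_i)V^i\,\ud t$. For the free velocity process, \eqref{eq:cov} shows that an increment of $\tilde Y^i$ over $[s,t]$ is independent of $V^i$ on $[t,t_f]$. So the Gaussian process $\tilde Y^i$ has independent increments, and their variances equal the quadratic variation $\int_s^t2T$.

Take a grid $t_n=nh$ on $[0,t_f]$ and a bounded Lipschitz field $g(t,x)$, and put $g_n=g(t_n,X_{t_n})$. Apply \eqref{eq:dv} under $\mQ^-$, in order of decreasing time:
\[
\sum_n\E\Big[\langle g_n,\tilde Y_{t_n}-\tilde Y_{t_{n-1}}\rangle-|g_n|^2\int_{t_{n-1}}^{t_n}T\,\ud t\Big]\le\cH .
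\]
We have $\|g_n-g_{n-1}\|=O(h)$, while the increments of $\tilde Y$ have norm $O(h^{1/2})$. Replacing $g_n$ by $g_{n-1}$ therefore changes the sum by $O(h^{1/2})$, and after this replacement the Brownian increments have mean zero. Letting $h\to0$ gives
\[
\int_0^{t_f}\E\big[\langle g,\tilde F\rangle-T|g|^2\big]\ud t\le\cH,\qquad\tilde F^i:=F^i-\frac{2T}{\theta_i}u^i .
\]
By density in $L^2$ we may take $g=\tilde F/(2T)$. Letting $t_f\to\infty$ then yields $\overline{\|\tilde F\|^2/T}\le\overline{\|F\|^2/T}$, that is,
\[
\sum_i\overline{\E[F^iu^i]/\theta_i-T\|u^i\|^2/\theta_i^2}\ \ge0 .
\]
Multiply by $T_*=(T_h+T_c)/2$, add to \eqref{eq:power}, and complete the square in $u^i$:
\[
P\le\sum_i\overline{\frac{(T_*-\theta_i)^2}{4T_*T}\|F^i\|^2}\le\frac{(T_h-T_c)^2}{8T_c(T_h+T_c)}\overline{\|F\|^2}.\qedhere
\]
\end{proof}

\subsection{Maximal power under constrained force}

\begin{thm}\label{thm:main}
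Consider all engines governed by \eqref{eq:langevin}, as defined in Section \ref{sec:model}, with arbitrary dimension, masses, period, potential and temperature protocol in $[T_c,T_h]$, subject to \eqref{eq:M}. There are universal constants $c,C>0$ such that, for every $r>1$, the supremum of their power satisfies
\begin{equation}\label{eq:main}
c\,M\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{\sqrt{T_hT_c}}\le P_{\max}\le C\,M\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{\sqrt{T_hT_c}} .
\end{equation}
The lower bound is achieved by Carnot-like cycles with $d\le2$. Moreover,
\begin{equation}\label{eq:near}
\frac M4\Big(1-\frac1{\sqrt r}\Big)^2\le P_{\max}\le\frac M8\,\frac{(r-1)^2}{r+1},
\end{equation}
so that $P_{\max}=\frac M{16}\eta_C^2\,(1+O(\eta_C))$ as $\eta_C\to0$.
\end{thm}

\begin{proof}
Propositions \ref{prop:harmonic} and \ref{prop:explicit}, with the scaling of Section \ref{sec:model}, give \eqref{eq:near}. This implies \eqref{eq:main} on any bounded range of $r$. For $r\ge4$ we have $\sqrt r/4\le\Delta(r)\le\sqrt r$, so it remains to compare $P_{\max}$ with $M\sqrt r$ for large $r$.

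The lower bound is Proposition \ref{prop:demon}, after scaling. For the upper bound take the weight of Lemma \ref{lem:weight}~ii). By \eqref{eq:power}, \eqref{eq:M} and Proposition \ref{prop:u},
\[
P\le\sqrt M\;\overline{\|u\|}\le\sqrt M\,\Big(\overline{1/\omega}\Big)^{1/2}\Big(\overline{\omega\|u\|^2}\Big)^{1/2}\le CM\sqrt r .\qedhere
\]
\end{proof}

\begin{remark}
The upper bounds do not use that $F$ is a gradient. They hold for any periodic force field $F(t,x)$, with power defined by \eqref{eq:power}. Unequal damping coefficients $\gamma_i$ are covered by rescaling the coordinates, in which case the constraint reads $\sum_i\|F^i_t\|^2/\gamma_i\le M$.
\end{remark}

\subsection{Force constrained on average}

If \eqref{eq:M} is imposed only on average over a period, the same law holds for a bounded number of species. In particular it holds when all masses are equal.

\begin{cor}\label{cor:avg}
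Over engines with at most $K$ distinct masses and $\overline{\|F\|^2}\le M$, the supremum of the power lies between $\frac14M\Delta(r)$ and $C\sqrt K\,M\Delta(r)$.
\end{cor}

\begin{proof}
The lower bound is the second claim of Proposition \ref{prop:harmonic}. For $r\le4$, the upper bound follows from Proposition \ref{prop:explicit}. For $r\ge4$, Lemma \ref{lem:weight}~i) and Proposition \ref{prop:u} give $\overline{\|u\|^2}\le CKrM$, and we apply the Cauchy--Schwarz inequality to \eqref{eq:power}.
\end{proof}

The harmonic cycle in this corollary has a brief hot stroke, during which the mean-square force is $r$ times its value on the cold stroke. The engine of Section \ref{sec:demon} reaches the same order of power without such a peak.

\subsection{The role of inertia}

For comparison, we record a rough bound for the overdamped model $\ud X=F\,\ud t+\sqrt{2T}\,\ud B$. As in \cite{FTCG}, the densities $\rho_t$ are taken to be smooth, with enough decay to integrate by parts.

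\begin{proposition}\label{prop:over}
Under \eqref{eq:M}, an overdamped Carnot-like cycle in any dimension has $P\le3M\log(1+r)$.
\end{proposition}

\begin{proof}
Scale so that $M=\tc=1$, and let $[0,t_1]$ be the hot stroke. With $v=F-T\nabla\log\rho$, the power is $-\int_0^1\E\langle F,v\rangle\,\ud t$. Let $\rho_*$ be a state of largest entropy $\mathcal S$ on the cycle, and let $w(t)=\mathcal S(\rho_*)-\mathcal S(\rho_t)\ge0$. Then
\[
T\dot w=\E\langle F,v\rangle-\|v\|^2\le\min\big\{\tfrac14,\ \tfrac12(1-\|v\|^2)\big\}.
\]
Hence $w\le1/(4T_c)$, and the cold stroke contributes at most $T_cw(t_1)\le\frac14$ to the power.

Displacement convexity of $-\mathcal S$ and the formula for the derivative of the Wasserstein distance \cite[Theorem 8.4.7 and Section 10.1]{AGS} give
\[
\tfrac12\tfrac{\ud}{\ud t}W_2(\rho_t,\rho_*)^2\le-Tw+W_2(\rho_t,\rho_*).
\]
So this distance grows at most at unit speed. Integrating over a period that starts at $\rho_*$ gives $\int_0^1Tw\,\ud t\le\frac12$. Therefore
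\[
\int_0^{t_1}\Big(t+\frac1r\Big)\|v\|^2\ud t\le\int_0^{t_1}\Big(t+\frac1r\Big)(1-2T_h\dot w)\,\ud t\le\frac32+2T_cw(0)+2\int_0^{t_1}T_hw\,\ud t\le3 .
\]
By Cauchy--Schwarz, $P\le\frac14+\int_0^{t_1}\|v\|\,\ud t\le\frac14+\sqrt{3\log(1+r)}\le3\log(1+r)$.
\end{proof}

\begin{remark}\label{rem:hot}
The right side of \eqref{eq:near} appears in \cite[Section V-F]{FTCG} as a {\em lower} bound for overdamped cycles. For large $r$ this is incompatible with Proposition \ref{prop:over}. The construction there imposes \eqref{eq:M} on the cold stroke only. At its operating point, the mean-square force on the hot stroke is $M(r+1)^2/4$. The upper bound in \cite{FTCG} is not affected.
\end{remark}

\section{Concluding remarks}

A bound on the mean-square force limits the power of Langevin engines independently of their number of particles, their masses and their potential. The limit has the Curzon--Ahlborn form and is sharp up to a universal factor. At large temperature ratios, Carnot-like cycles come within such a factor only by using inertia, which lets one part of the working substance remain hot while another is already cold.

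Several questions remain. The constants in \eqref{eq:main} are far apart, and we identify the exact constant only as $r\to1$. Our two-particle engine is designed for power alone, and it discards most of the kinetic energy it absorbs. Its force is bounded in mean square, as \eqref{eq:M} requires, but its pointwise bound deteriorates as $r$ grows. Finally, when all masses are equal, the upper bound in \eqref{eq:main} applies and Corollary \ref{cor:avg} settles the order under an averaged constraint. The order of growth for equal masses under \eqref{eq:M} itself is open.

\appendix

\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}

i) We have $\lambda_l=2^{-l}\tau-2^{l-1}\dot\lambda_l$ and $0\le\lambda_l\le2^{-l}$. The integral of $\tau$ over $J_{k+1}(t)$ is $16\cdot2^k$. So for $l\ge k$, the integral of $\lambda_l$ over $J_{k+1}(t)$ is at most $16+\frac12$.

ii) Define $b_k(t)$ by $\int_t^{t+b_k(t)}\tau\,\ud s=16\cdot2^k$, and set
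\[
R(t):=\max_{k\in\cK}\int_t^{t+b_k(t)}\Lambda_k\,\ud s,\qquad\omega:=(1+R)^{-2}.
\]
Let $J_{k+1}(t)=[t',t'']$ and $g(s)=\int_s^{t''}\Lambda_k$. For $s\in[t',t'']$ we have $s+b_k(s)\ge t''$, and so $g(s)\le R(s)$. Hence
\[
\int_{t'}^{t''}\omega\Lambda_k\,\ud s\le\int_{t'}^{t''}\frac{-\dot g}{(1+g)^2}\,\ud s\le1,
\]
and $\omega$ is admissible.

It remains to show that $\overline{R^2}\le C$. Write $\ell=2^k$ and $b=b_k(t)\ge16\ell$. Summing the kernels gives $\sum_{l\ge k}4^{-l}e^{-2y/2^l}\le C(y+\ell)^{-2}$. Separating the values of $\tau$ after and before time $t$, we obtain
\begin{align*}
\int_t^{t+b}\Lambda_k\,\ud s&\le\frac C\ell\int_t^{t+b}\tau\,\ud s+C\int_0^\infty\tau(t-y)\min\Big\{\frac1\ell,\frac1y,\frac b{y^2}\Big\}\ud y\\
&\le C+C\int_\ell^b\frac{\tau(t-y)}y\,\ud y .
\end{align*}
By the definition of $b$, we also have $\int_\ell^b\tau(t+y)\,\ud y/y\le16$. Therefore
\begin{equation}\label{eq:hilbert}
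R(t)\le C+C\max_{k\in\cK}\Big|\int_{2^k}^{b_k(t)}\frac{\tau(t-y)-\tau(t+y)}y\,\ud y\Big| .
\end{equation}

We now use the classical fact that the maximal Hilbert transform
\[
H^*f(t)=\sup_{0<a<b}\Big|\int_a^b\frac{f(t-y)-f(t+y)}y\,\ud y\Big|
\]
is bounded on $L^2(\mR)$ \cite[Theorem 5.1.12]{Grafakos}. Let $b_*=16r\,2^{\max\cK}$, which bounds every $b_k(t)$, and let $f$ be the restriction of $\tau$ to $[-b_*,t_f+b_*]$. By \eqref{eq:hilbert}, $R\le C+CH^*f$ on $[0,t_f]$. Since $\tau\le1$, it follows that $\int_0^{t_f}R^2\,\ud t\le C(t_f+2b_*)$. Divide by $t_f$ and let $t_f\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:cold}}\label{app:cold}

On the cold stroke write $U=\Psi+\kappa\Phi$, noting that $\Psi=0$ on $[0,1)$. Let $\E_0$ denote expectation for the dynamics with $\kappa=0$. In that dynamics the heavy particle is free and $Z$ moves in the potential $\Psi$.

{\em Step 1: the barrier.} From \eqref{eq:barrier}, $q=p^4$ and $\delta_t^4\le n\le C$, we get
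\[
|\partial_zn|+|\partial_tn|+|j|\le Cn^{3/4},\qquad|\partial_tj|\le Cn^{1/2}
\]
within each phase. For $z\in[0,\pi]$, the density $n(t,\cdot)$ is at least $n(t,z)$ between $z$ and $\pi/2$. Hence, uniformly in $\delta$,
\begin{equation}\label{eq:psi}
|\partial_z\Psi|^2+|\Psi|+|\partial_t\Psi|\le Cn^{-1/2}.
\end{equation}
When $\kappa=0$, the density of $Z_t\bmod2\pi$ is at most $2n(t,\cdot)$, because the Fokker--Planck flow is linear and preserves positivity. Thus
\begin{equation}\label{eq:gap}
\E_0[1/n(t,Z_t)]\le2\quad\text{for }t\in[0,3],\qquad\E_0\mathbf 1_G(Z_t)\le\delta^4\quad\text{for }t\in[2,3].
\end{equation}

{\em Step 2: change of measure.} Let $f=-\nabla\Phi$. Since $\sigma'$ vanishes outside $G$, we have $|f|^2\le1+C_1r\,\mathbf 1_{\{t\ge2\}}\mathbf 1_G(z)$ for a universal $C_1\ge2$. Choose $\delta^4=e^{-C_1r}$, which is at most $r^{-2}$. Put
\[
A=\int_0^3|f|^2\,\ud t,\qquad N=\frac1{\sqrt2}\int_0^3\langle f,\ud B\rangle .
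\]
Jensen's inequality and \eqref{eq:gap} give $\E_0e^A\le e^3(1+\delta^4e^{C_1r})=2e^3$. The quadratic variation of $N$ is $A/2$, so Cauchy--Schwarz gives $\E_0e^{\pm N}\le(\E_0e^A)^{1/2}\le C$.

By Girsanov's theorem, the dynamics with coupling $\kappa$ has density $\mathcal L=\exp(\kappa N-\kappa^2A/4)$ with respect to the uncoupled one. For $\kappa\le\frac12$, the exponential moments and Taylor's formula give
\begin{equation}\label{eq:girsanov}
\E_0\mathcal L^2\le C,\qquad\E_0|\mathcal L-1-\kappa N|\le C\kappa^2 .
\end{equation}
By \eqref{eq:psi} and \eqref{eq:gap}, $\E_0|\nabla U|^4\le C(1+r^2\delta^4)\le C$. So $\|F_t\|^2=\E_0[\mathcal L|\nabla U|^2]\le C$.

In the same way, the work due to $\Psi$, jumps included, is bounded in absolute value by $C$. The same is true for the potential of phase 2, which is bounded. The work delivered is therefore at least
\begin{equation}\label{eq:work}
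\kappa\sqrt r\,\big(\Gamma(2)-\Gamma(3)\big)-C,\qquad\Gamma(t):=\E[\sigma(Z_t)\cos\xi_t].
\end{equation}

{\em Step 3: the correlation.} Replacing the initial law by $\mu$ changes $\Gamma(t)$ by at most $2\eta$, so we compute under $\mu$. Let $t\in\{2,3\}$. We have $\E_0[\sigma(Z_t)\cos\xi_t]=0$, and \eqref{eq:girsanov} gives
\[
\Gamma(t)=\kappa\,\E_0[\sigma(Z_t)\cos\xi_t\,N]+O(\kappa^2).
\]
When $\kappa=0$, $\xi_s$ differs from $\bar\xi_s:=\xi_0+(1-e^{-s})V_0/\sqrt r$ by $O(r^{-1/2})$ in $L^2$. Replace $\xi_t$ by $\bar\xi_t$. The part of $N$ driven by the noise of the heavy particle then contributes zero, since that noise is independent of $(Z,\bar\xi)$. The part driven by the noise $B^Z$ of the light particle during $[2,3]$ has $L^2$ norm at most $C(r\delta^4)^{1/2}\le Cr^{-1/2}$. Up to another error $O(r^{-1/2})$, what is left of $N$ is
\[
N'=\frac1{\sqrt2}\int_0^1\cos\bar\xi_s\,\cos Z_s\,\ud B^Z_s .
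\]

Let $\psi(s,z)=\E_0[\sigma(Z_t)\mid Z_s=z]$. On $[0,1]$, $Z$ is a Brownian motion with uniform law on the circle. Integration by parts and the backward heat equation give
\[
\E_0[\cos Z_s\,\partial_z\psi(s,Z_s)]=\E_0[\sin Z_s\,\psi(s,Z_s)]=e^{s-1}\beta_t,\qquad\beta_t:=\E_0[\sin Z_1\,\sigma(Z_t)].
\]
By It\^o's formula, $\E_0[\sigma(Z_t)N'\mid\bar\xi]=\beta_t\int_0^1e^{s-1}\cos\bar\xi_s\,\ud s$. Averaging over $\bar\xi$ yields
\[
\Gamma(t)=\kappa\beta_t\,h(t)+O(\kappa^2+r^{-1/2}),\qquad
h(t):=\frac12\int_0^1e^{s-1}\exp\Big(-\frac{(e^{-s}-e^{-t})^2}2\Big)\ud s .
\]
The numbers $h(2)>h(3)>0$ are universal.

Both $\sigma$ and the drift $-\partial_z\Psi$ are odd about every point of $\pi\mZ$. By reflection, paths that meet $\pi\mZ$ during $[1,t]$ contribute zero to $\beta_t$. On the other paths, $\sigma(Z_t)$ equals the sign of $\sin Z_1$ unless $Z_t\in G$. Hence
\[
\beta_t=\beta_t'+O(\delta^4),\qquad\beta_t':=\E_0\big[\,|\sin Z_1|\,;\ Z_s\notin\pi\mZ\text{ for all }s\in[1,t]\,\big].
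\]
Clearly $\beta_3'\le\beta_2'$. On $[\frac\pi3,\frac{2\pi}3]$ we have $n\ge c$, so the drift is bounded there uniformly in $\delta$. With probability at least $c$, the path modulo $2\pi$ stays in this interval throughout $[1,2]$. Thus $\beta_2'\ge c$.

Returning to the given initial law, we conclude that
\[
\Gamma(2)-\Gamma(3)\ge c\kappa-C(\kappa^2+r^{-1/2})-4\eta .
\]
Choose $\kappa$ small, then $\eta$ small and $r_0$ large. The lemma follows from \eqref{eq:work}. \qed

\subsection{Proof of Proposition \ref{prop:demon}}\label{app:close}

Take $\kappa$, $\eta$ and $\delta=\delta(r)$ from Lemma \ref{lem:cold}. Let $L\ge3$, $m\le1$ and $\epsilon\le1/r$, with $r$ large. We will fix $L$ first. For each $r$ we then choose $m$, and finally $\epsilon$.

{\em Step 1: a periodic state.} Either particle, with position $x_t$, velocity $v_t$ and mass $m'\in\{1,m\}$, satisfies
\[
m'\ud v=(g_t-\epsilon\chi_tx-v)\,\ud t+\sqrt{2T}\,\ud B .
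\]
Here $\chi$ is the indicator of the hot strokes and $g$ is the force during the cold strokes. For fixed $r$ the force $g$ is bounded, and $|g|\le1$ for the heavy particle.

Start at rest at the origin, and let $\|\cdot\|_*$ be the supremum of $\|\cdot\|$ over a finite time horizon. The variable $y=x+m'v$ satisfies
\[
\ud y=(g-\epsilon\chi y+\epsilon\chi m'v)\,\ud t+\sqrt{2T}\,\ud B,
\]
and $\exp(-\epsilon\int_s^t\chi)\le Ce^{-\epsilon(t-s)/2}$. Variation of constants gives
\[
\epsilon\|y\|_*\le C\big(\|g\|_*+\epsilon m'\|v\|_*+\sqrt{\epsilon r}\big),\qquad
\|v\|_*\le\|g\|_*+\epsilon\|x\|_*+\sqrt{r/m'} .
\]
Since $\epsilon\le1/r$ is small, these combine to
\begin{equation}\label{eq:moments}
\epsilon\|x\|_*\le C(1+\|g\|_*),\qquad\|v\|_*\le C(1+\|g\|_*)+\sqrt{r/m'},
\end{equation}
with $C$ independent of $L$ and of the horizon.

The force is globally Lipschitz in space, so the transition kernel over one period is Feller. By \eqref{eq:moments} and the Krylov--Bogoliubov theorem, it has an invariant law with finite second moments. We work with this periodic solution. It also satisfies \eqref{eq:moments}, because the initial terms in the variation of constants decay. The hot stroke is linear with a nondegenerate Gaussian kernel. So the law at $t=0$ has a bounded density, and hence finite entropy.

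{\em Step 2: the state after heating.} The particles are uncoupled on the hot stroke. For the heavy one, \eqref{eq:moments} gives $\epsilon\|X\|_*\le C$ and $\|V\|_*\le C\sqrt r$. By Girsanov's theorem and Pinsker's inequality, removing the trap during $[-L,0)$ changes the law of $(X_0,V_0)$ by at most $C\sqrt{L/r}$ in total variation.

Without the trap, and given the state at $-L$, the variable $V_0/\sqrt r$ has law $\cN(e^{-L}V_{-L}/\sqrt r,\,1-e^{-2L})$. Given $V_0$ as well, $\xi_0$ is Gaussian with variance at least $2L-4$. Hence we can fix a universal $L$ such that, for large $r$, the true law of $(\xi_0\bmod2\pi,V_0/\sqrt r)$ is within $\eta/2$ of its law under $\mu$.

Given the state at $-L$, $Z_0$ is Gaussian and independent of $(X_0,V_0)$. Its variance tends to $2rL$ as $m,\epsilon\to0$. For large $r$ and small $m,\epsilon$, the conditional density of $Z_0\bmod2\pi$ is therefore uniformly within $\eta/2$ of one. The law at $t=0$ thus meets the hypotheses of Lemma \ref{lem:cold}.

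{\em Step 3: the small mass.} Let $V^Z$ be the velocity of the light particle. On the cold stroke,
\[
Z_t=Z_0-\int_0^t\partial_zU\,\ud s+\sqrt2\,(B^Z_t-B^Z_0)-m(V^Z_t-V^Z_0).
\]
For fixed $r$, \eqref{eq:moments} shows that the last term tends to zero in $L^2$ as $m\to0$, uniformly in $t$ and $\epsilon$. Compare with the system of Lemma \ref{lem:cold}, started from the same $(X_0,V_0,Z_0)$ and driven by the same noise. By Gronwall's inequality, the $L^2$ distance between the two tends to zero uniformly on $[0,3]$.

Within each phase of the cold stroke, $U$, $\partial_tU$ and $|\nabla U|^2$ are bounded and Lipschitz in space. We can therefore fix $m>0$ such that, for all small $\epsilon$, the cold stroke has $\|F_t\|^2\le C$ and delivers work at least $c\sqrt r$. Now $\|g\|_*\le C$ for both particles, and \eqref{eq:moments} gives $\|F_t\|^2\le C$ on the hot stroke too.

{\em Step 4: the trap.} Switching the trap on at $-L$ and off at $0$ delivers the work $\int_{-L}^0\E[\epsilon x_tv_t]\,\ud t$, summed over the two particles. For $s>0$, $v_t$ is the sum of $e^{-s/m'}v_{t-s}$, a force term of norm at most $C$, and a centered noise term independent of $x_{t-s}$. Also $\|x_t-x_{t-s}\|\le s\|v\|_*$. Hence
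\[
|\E[\epsilon x_tv_t]|\le\epsilon s\|v\|_*^2+C\big(e^{-s/m'}\|v\|_*+1\big).
\]
By \eqref{eq:moments}, $\|v\|_*$ is bounded independently of $\epsilon$. Choosing $s$ large and then $\epsilon$ small makes the right side at most $C$.

The work per period is thus at least $c\sqrt r-CL$, and the period is $L+3$. Since $L$ is universal, the proposition follows for large $r$. \qed

\end{document}
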